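# Particle Lyapunov exponents with exponentially many walkers: an exact formula for monotone mean field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moran type particle estimate of the principal eigenvalue of a Schrödinger generator when the number of particles is exponential in the size of the system. The models are birth and death chains on $\{0,\dots,d\}$ with rates of mean field type and a nondecreasing potential. They include free spins in a field and the quantum Curie–Weiss model. For $N=e^{\alpha d+o(d)}$ particles and all but countably many $\alpha>0$, the equilibrium estimate divided by $d$ converges to the value of an explicit constrained maximum principle. This value can be discontinuous in $\alpha$, and it is the true one beyond a sharp threshold. When the unconstrained problem has a unique maximizer, the threshold is the relative entropy per site of the ancestral distribution with respect to the particle distribution. Under additional assumptions we also find the limit on subexponential time horizons and the exponential order of the bias above the threshold.

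**Mathematics Subject Classification.** 65C05, 65C35, 60F10, 81Q05, 82C22, 92D15.

**Keywords and phrases:** Feynman–Kac formula, Lyapunov exponent, diffusion Monte Carlo, Moran model, population control bias, relative entropy.

**Contents**

Introduction (0.1. Description of the models; 0.2. Statement of the main results)

1. Spectral estimates
2. Interacting particle estimates
3. Particle Lyapunov exponents

References

## Introduction

This article determines the number that a particle algorithm really computes when it is used to find the ground state energy of a large mean field system.

Del Moral and Miclo [8] estimate the top eigenvalue $\lambda$ of a generator $L+V$ by the time average of $V$ over $N$ interacting particles. They stress that the strategy does not depend on the dimension, and they leave open its precise comparison with other methods, including the variational ones. For a fixed model the theory is well developed. Under stability assumptions the errors are of order $N^{-1/2}$ and the bias is of order $1/N$, uniformly in time [1, 16]. These estimates do not describe the algorithm when their constants, which depend on the model, are larger than $N$.

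For many-body systems this is the relevant situation. Heuristic arguments and simulations indicate that $N$ must grow exponentially with the size of the system [11, 14], and that the bias may decay much more slowly than $1/N$ over a wide range [4]. Nemoto, Bouchet, Jack and Lecomte [15] argued that $N$ must at least exceed the expected progeny of a typical ancestor, and they asked for general estimates of the population actually required. For a single importance sampling step, Chatterjee and Diaconis [7] showed that the answer is governed by a relative entropy.

The same particle systems are models of mutation and selection. For an infinite population, the equilibrium fitness is given by the maximum principle of Hermisson, Redner, Wagner and Baake [10] (see also [2]). For a finite population, physicists cut off the linear equation where it predicts less than one individual [5, 18]. Goyal *et al.* [9] used a refinement of this rule to predict the equilibrium for additive fitness. Cutoff predictions have been proved for selection by rank on the line [3]. Champagnat, Méléard, Mirrahimi and Tran [6] recently derived Hamilton–Jacobi equations with a cutoff from branching models. We know of no earlier determination of the equilibrium exponent of the fixed-size schemes of [8] when $\log N$ is proportional to the size of the system.

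We solve this problem for models with one order parameter and a monotone potential, with no convexity assumption. The algorithm solves the limiting Rayleigh–Ritz problem under an explicit constraint set by $\log N$. Time tends to infinity first, so arbitrarily rare events have to be controlled. They do matter: in some examples they change the answer.

The proof rests on two one-sided estimates.

- The finite population is dominated by the infinite one, up to a subexponential factor. We obtain this from a derivative of McKean's product functional [13], adapted to a population of fixed size.
- A sufficiently populated front renews itself, whatever the particles ahead of it do. It is lost so rarely that the best such front prevails in equilibrium.

### 0.1. Description of the models

On $\{0,\dots,d\}$ we consider a potential $V=V_d$ and the generator
$$Lf(j)=a_d(j)\,[f(j+1)-f(j)]+b_d(j)\,[f(j-1)-f(j)],\qquad a_d(d)=b_d(0)=0 .$$
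The letters $c,C$ denote positive constants which do not depend on $d$, and $\|\cdot\|$ is the supremum norm. Two assumptions are in force throughout.

**(H1)** There are continuous functions $a,b\ge0$ on $[0,1]$, with $a$ nonincreasing, $b$ nondecreasing, $a(0)\ge b(0)$ and $a(1)\le b(1)$, such that
$$a_d(j)=d\,a(j/d)+o(d)\quad(j<d),\qquad b_d(j)=d\,b(j/d)+o(d)\quad(j>0),$$
uniformly in $j$. Moreover $a_d(j)\ge\kappa(d-j)$ and $b_d(j)\ge\kappa j$ for some $\kappa\in(0,1]$.

**(H2)** We have $0\le V(j+1)-V(j)\le C$, and $V(j)=d\,v(j/d)+o(d)$ uniformly, for a continuous function $v$.

The basic example consists of $d$ spins which flip independently, with a potential that is a nondecreasing function of the number $j$ of up spins. The particle scheme on the hypercube then projects exactly onto the one defined below.

After adding a constant to $V$, we assume that $1\le V\le\bar V-1$ for a number $\bar V=O(d)$. Given $\rho\in[0,1]$, put
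$$V^\rho(j,j')=\rho V(j')+(1-\rho)(\bar V-V(j)).$$
The scheme of [8, Section 3.2] is a Markov process $\xi_t=(\xi_t^1,\dots,\xi_t^N)$. The particles move independently according to $L$. In addition, particle $i$ jumps onto particle $i'$ at rate $V^\rho(\xi^i,\xi^{i'})/N$. We write $\mathcal L$ for the generator and $m_t=N^{-1}\sum_i\delta_{\xi^i_t}$. The particle exponents are
$$\lambda_t^N=\frac1t\int_0^t m_s(V)\,ds,\qquad \lambda^N=\lim_{t\to\infty}\lambda^N_t .$$
Since $\xi$ is a finite irreducible chain, the limit exists almost surely and equals the equilibrium mean of $m_t(V)$.

Let $\lambda$ be the top eigenvalue of $L+V$. Its positive left and right eigenvectors $\eta$ and $h$ are normalized by $\eta(1)=\eta(h)=1$. The measure $\eta$ is the fixed point of the normalized Feynman–Kac flow
$$\Phi_t(\nu)=\nu e^{t(L+V)}\big/\nu e^{t(L+V)}(1).$$
The probability measure $\pi=h\eta$ is the square of the ground state, also called the ancestral distribution. Its relative entropy with respect to $\eta$ is $\mathrm{Ent}(\pi|\eta)=\pi(\log h)$.

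### 0.2. Statement of the main results

For $x,y\in[0,1]$ set
$$H(y,p)=v(y)+a(y)(e^p-1)+b(y)(e^{-p}-1),$$
$$W(y)=\inf_{p\ge0}H(y,p)=v(y)-\Big(\sqrt{b(y)}-\sqrt{a(y)}\Big)_+^2,\qquad \overline W(x)=\max_{[0,x]}W .$$
For $E\ge W(y)$ let $p(y,E)=\inf\{p\ge0:H(y,p)\le E\}$. We define
$$A(x)=\int_0^x p\big(y,\overline W(x)\big)\,dy,\qquad \ell(\alpha)=\max\{W(x):A(x)\le\alpha\}. \tag{1}$$
The function $A$ is continuous (see Section 1.2), and $\ell$ is nondecreasing. Let $x_*$ be the smallest maximizer of $W$, and put $\alpha_c=A(x_*)$.

In the whole article, $N=N_d$ satisfies
$$\frac{\log N}{d}\longrightarrow\alpha\in(0,\infty).$$

**Theorem 0.1 (equilibrium).** *Under (H1) and (H2) we have $\lambda/d\to\max W$, and*
$$\ell(\alpha-)\le\liminf_{d\to\infty}\frac{\lambda^N}{d}\le\limsup_{d\to\infty}\frac{\lambda^N}{d}\le\ell(\alpha).$$
*In particular $\lambda^N/d\to\ell(\alpha)$ at every continuity point of $\ell$, whatever the choice of $\rho$ and $\bar V$. The bias $\lambda-\lambda^N$ is $o(d)$ if $\alpha>\alpha_c$, and it is at least $cd$ for large $d$ if $\alpha<\alpha_c$. If $W$ has a unique maximizer, then*
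$$\alpha_c=\lim_{d\to\infty}d^{-1}\,\mathrm{Ent}(\pi|\eta).$$

Formula (1) has a simple reading. Call $x$ a *record* if $W(y)<W(x)$ for all $y<x$. An infinite population confined below $xd$, for a record $x$, grows at rate about $dW(x)$ and keeps a fraction about $e^{-dA(x)}$ of its mass at the front. The finite population settles at the best front where it can afford one particle.

On shorter horizons, the front stops at the first obstacle that it meets.

**Theorem 0.2 (finite horizons).** *Assume (H1) and (H2). Let $x\in(0,1]$ be such that $W$ is strictly increasing on $[0,x]$ and $A<\alpha$ on $[0,x)$. Suppose that either $W(x)=\max W$, or $A(y)>\alpha$ for points $y>x$ arbitrarily close to $x$. If all particles start at $0$ and $d^2\le t_d\le e^{o(d)}$, then $\lambda^N_{t_d}/d\to W(x)$ in probability.*

The last theorem measures the bias which remains above the threshold.

**Theorem 0.3 (order of the bias).** *Assume (H1) and (H2), and suppose that $W$ has a unique maximizer. Suppose also that, for large $d$,*
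$$\tfrac12\eta\le\Phi_\tau(\delta_j)\le2\eta\quad\text{for all }j,\qquad\text{where }\tau=d^{1/4}. \tag{M}$$
*Then*
$$\lambda-\lambda^N+\frac1N=e^{o(d)}\;\pi\Big(1\wedge\frac hN\Big).$$

Section 3.4 treats three examples.

- For free spins, the bias is successively of order $d$, an anomalous power of $N$, and proportional to $1/N$ on the exponential scale.
- For the ferromagnetic Curie–Weiss model, the threshold has a closed form.
- In the third example $\ell$ is discontinuous, and Theorems 0.1 and 0.2 give different limits.

## 1. Spectral estimates

This section is deterministic. We first record the order properties of truncated Feynman–Kac semigroups. We then identify $W$ and $A$ in terms of these semigroups. From now on $d$ is large, and
$$\tau=d^{1/4},\qquad R=\bar V+\|a_d+b_d\|=O(d).$$
Each particle jumps at total rate at most $R$.

### 1.1. Truncated semigroups

Let $L_k$ be the generator on $\{0,\dots,k\}$ obtained by suppressing the jump from $k$ to $k+1$. Write $P_t^k=e^{t(L_k+V)}$. Let $\Phi^k_t$, $\lambda_k$, $\eta_k$ and $h_k$ be the associated flow, top eigenvalue and eigenvectors. For a bounded potential $U_t(j)$ which is piecewise continuous in $t$, let $\Phi^{k,U}_t$ be the normalized flow of $L_k+U_t$.

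The first lemma is a form of the total positivity of birth and death chains [12].

**Lemma 1.1.** *Suppose that $j\le j'$, and that $f$ and all the functions $U'_t-U_t$ are nondecreasing. Then $\Phi_t^{k,U}(\delta_j)(f)\le\Phi_t^{k,U'}(\delta_{j'})(f)$.*

*Proof.* Let $\nu_t$ be a positive solution of $\dot\nu=\nu(L_k+U_t)$, and put $r(l)=\log(\nu(l+1)/\nu(l))$. Then $\dot r(l)=\epsilon(l+1)-\epsilon(l)$, where
$$\epsilon(l)=a_d(l-1)e^{-r(l-1)}+b_d(l+1)e^{r(l)}+U_t(l)-a_d(l)-b_d(l),$$
and terms corresponding to absent jumps are omitted. Thus $\dot r(l)$ is nondecreasing in $r(l-1)$, in $r(l+1)$ and in $U_t(l+1)-U_t(l)$.

By the comparison theorem for cooperative systems [17, Chapter 3], an inequality $r\le r'$ between the solutions for $U$ and $U'$ is preserved in time. It says that $\nu'_t/\nu_t$ is nondecreasing, which orders the normalized means of $f$. Apply this to $\nu_0(l)=\varepsilon^{|l-j|}$ and $\nu_0'(l)=\varepsilon^{|l-j'|}$, and let $\varepsilon\to0$. □

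We note several consequences, for a nondecreasing function $f$. First, $P_t^kf/P_t^k1$ is nondecreasing. So is $P_t^k1$, because $\log P^k_t1(j)=\int_0^t\Phi_s^k(\delta_j)(V)\,ds$. Letting $t\to\infty$, so is $h_k$.

Next, $\Phi^k_t(\nu)$ is always a mixture of the measures $\Phi^k_t(\delta_j)$. By the semigroup property,
$$\Phi^k_t(\delta_0)(f)\uparrow\eta_k(f)\quad\text{and}\quad\Phi^k_t(\delta_k)(f)\downarrow\eta_k(f)\qquad\text{as }t\uparrow\infty. \tag{2}$$

The eigenvalue equation gives $a_d(j)h_k(j+1)\le Rh_k(j)$. A product of $l$ consecutive upward rates is at least $\kappa^l\,l!$. Hence
$$0\le\log h_k(j+l)-\log h_k(j)\le l\log\frac{eR}{\kappa l}. \tag{3}$$
The right side is $O(d)$, and it is $o(d)$ when $l=o(d)$. Comparing a positive function $g$ with multiples of $h_k$, we get
$$|\log P^k_tg(j)-\lambda_kt|\le Cd+\|\log g\|. \tag{4}$$

### 1.2. Exponential test functions

If $v(y)\le E$, then $p(y,E)=0$. If $W(y)\le E<v(y)$, then $b(y)>a(y)$ and, with all functions evaluated at $y$,
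$$e^{p(y,E)}=\frac{2b}{s+\sqrt{s^2-4ab}}\le\sqrt{\frac ba},\qquad s=E-v+a+b .$$
Since $a(y)\ge\kappa(1-y)$, dominated convergence shows that $A$ is finite and continuous. The formula also shows that $p(\cdot,E)$ is continuous on $[0,x]$ when $E>\overline W(x)$. In that case $p(0,E)=0$, because $W(0)=v(0)$.

**Lemma 1.2.** *Let $k/d\to x$.*

*(a) If $E>\overline W(x)$, then $\lambda_k\le dE+o(d)$. Moreover there is a function $g>0$ such that, uniformly in $j\le k$,*
$$\log g(j)=d\int_0^{j/d}p(y,E)\,dy+o(d),\qquad (L_k+V)g\ge(dE-o(d))\,g-Cd .$$

*(b) If $y<x$, $E>\overline W(y)$ and $l=\lfloor yd\rfloor$, there is a function $g\ge1$ such that*
$$\log\|g\|=d\int_0^yp(y',E)\,dy'+o(d),\qquad (L_k+V)g\le(dE+o(d))\,g+R\|g\|1_{(l,k]} .$$

*Proof.* For a continuous function $q\ge0$, put $g_q(j)=\exp\sum_{j'<j}q(j'/d)$. Uniformly in $0<j<k$,
$$(L_k+V)g_q(j)=\big[\,d\,H(j/d,q(j/d))+o(d)\,\big]\,g_q(j). \tag{5}$$
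This remains true at $j=0$ if $q(0)=0$. At $j=k$ it holds with $\le$, since the missing term is nonnegative.

For (b), take $q=p(\cdot,E)$ and $g(j)=g_q(j\wedge l)$. Use (5) for $j\le l$, and $(L_k+V)g=Vg$ for $j>l$.

For (a), take $q=p(\cdot,E)$ on an interval $[0,x']$ which contains $k/d$ for large $d$ and satisfies $\overline W(x')<E$. By (5), $(L_k+V)g_q\le(dE+o(d))g_q$. This bounds $\lambda_k$.

At points where $v\ge E$, the convex function $H(y,\cdot)$ equals $E$ at $q(y)$. It then decreases towards $W(y)\le\overline W(x')$, with slope at least $-b(1)$. Hence there is a fixed $\beta>0$ such that $H(y,q(y)+\beta)\le E$ at all these points. Put
$$g(j)=g_q(j)-e^{-\beta(k+1)}g_{q+\beta}(j)=g_q(j)\big(1-e^{-\beta(k+1-j)}\big).$$

If $v(j/d)\ge E$, then $j>0$, and (5) gives $(L_k+V)g(j)\ge(dE-o(d))g(j)$. This includes $j=k$: the formula for $g$ vanishes at $k+1$, so the missing term is now nonpositive. If $v(j/d)<E$, then $g(j)\le g_q(j)=1$, and so $(L_k+V)g(j)\ge-R$. □

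We measure the mass at the front by
$$\theta_k^-=\Phi^k_\tau(\delta_0)(\{k\}),\qquad\theta_k^+=\Phi^k_\tau(\delta_k)(\{k\}).$$

**Proposition 1.3.** *Let $k/d\to x$. Then $\lambda_k/d\to\overline W(x)$ and $\theta^+_k\le e^{-dA(x)+o(d)}$. If $x$ is a record, then $\theta_k^-\ge e^{-dA(x)-o(d)}$.*

*Proof.* The first assertion is a version of the maximum principle of [2, 10]. Lemma 1.2 gives the upper bound. For $x=0$ the lower bound follows from $\lambda_k\ge V(0)$. Otherwise it suffices to prove $\lambda_k\ge dW(y)-o(d)$ for $0<y<x$.

The matrix $L_k+V$ is conjugate to the symmetric matrix with the same diagonal and with off-diagonal entries $\sqrt{a_d(j)b_d(j+1)}$. If $b(y)\ge a(y)$, we use the Rayleigh quotient of the indicator of $\lfloor\sqrt d\rfloor$ consecutive sites near $yd$. If $b(y)<a(y)$, the reversible law $\mu_k$ of $L_k$ gives vanishing mass to $[0,yd]$. Then $\lambda_k\ge\mu_k(V)\ge dv(y)-o(d)$.

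For the other assertions, let $\nu_s=\Phi^k_s(\delta_j)$, let $t\in[\tau-1,\tau]$, and suppose that $\|\log g\|=O(d)$. By (4),
$$\frac1t\int_0^t\frac{\nu_s((L_k+V)g)}{\nu_s(g)}\,ds=\frac1t\log\frac{P^k_tg(j)}{g(j)}=d\,\overline W(x)+o(d). \tag{6}$$

Take $j=k$, $t=\tau$, and $g$ from Lemma 1.2(a). By (2), $\nu_s(g)\ge g(k)\theta^+_k$. So (6) gives
$$\overline W(x)\ge E-\frac{C}{g(k)\theta_k^+}-o(1).$$
Thus $g(k)\theta_k^+$ is bounded. Letting $E\downarrow\overline W(x)$ proves the estimate of $\theta^+_k$.

Now let $x>0$ be a record. Fix $y<x$ and $E\in(\overline W(y),W(x))$. Take $j=0$, $t=\tau-1$, and $g$ from Lemma 1.2(b). Then (2) and (6) give $\nu_{\tau-1}((l,k])\ge c/\|g\|$.

Put $\delta=x-y$. From any site of $[l,k]$, the free chain is at $k$ after time $\delta$ with probability at least $e^{-R\delta}(\kappa\delta)^{k-l}$. To see this, keep only the paths which make upward jumps alone. Since $0\le V\le R$,
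$$\theta_k^-\ge\nu_{\tau-1+\delta}(\{k\})\ge c\,e^{-2R\delta}(\kappa\delta)^{k-l}/\|g\|.$$
Let $d\to\infty$, then $E\uparrow W(x)$, then $y\uparrow x$. If $x=0$, the last step alone gives $\theta^-_k\ge e^{-2R\delta}(\kappa\delta)^k$ for every $\delta\in(0,1)$, which suffices. □

### 1.3. Entropy of the ground state

**Proposition 1.4.** *Suppose that $x_*$ is the only maximizer of $W$. Then $d^{-1}\log h(\lfloor x_*d\rfloor)\to\alpha_c$, and $\pi(|d^{-1}\log h-\alpha_c|)\to0$. In particular $\mathrm{Ent}(\pi|\eta)/d\to\alpha_c$.*

*Proof.* The vector $\sqrt\pi$ is the top eigenvector of the symmetrized matrix. In its Rayleigh quotient we use $2\sqrt{\pi(j)\pi(j+1)}\le\pi(j)+\pi(j+1)$. This gives
$$\lambda\le d\sum_j\pi(j)W(j/d)+o(d),$$
where the two end points are covered by $a(0)\ge b(0)$ and $a(1)\le b(1)$. Hence $j/d\to x_*$ in probability under $\pi$. By (3) and $\|\log h\|=O(d)$, it remains to prove one upper bound and one lower bound.

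Take $k=d$ and $E>\max W$ in Lemma 1.2(a). Integrating against $\eta$ gives $\eta(g)\le C$. By the entropy inequality,
$$\pi(\log h)\ge\pi(\log g)-\log\eta(g)\ge d\int_0^{x_*}p(y,E)\,dy-o(d).$$
Let $E\downarrow\max W$ to get the lower bound $\alpha_c$.

Next take $k=d$, $y<x_*$ and $\overline W(y)<E<\max W$ in Lemma 1.2(b). Integrating against $\eta$ gives $\eta((l,d])\ge c/\|g\|$. Since $h$ is nondecreasing and $\eta(h)=1$, we get $h(l)\le C\|g\|$. Let $E\uparrow\max W$ and $y\uparrow x_*$, and use (3). If $x_*=0$, use $h(0)\le1$ instead. □

## 2. Interacting particle estimates

Section 2.1 expresses the bias in terms of the concentration of particle weights. Sections 2.2 and 2.3 contain the two one-sided estimates announced in the introduction. By the *$k$-system* we mean the particle system built from $L_k$.

### 2.1. Logarithmic martingales

Let $m$ be the empirical measure of a configuration. Since $V^\rho(j,j')-V^\rho(j',j)=V(j')-V(j)$, we have
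$$\mathcal L\,m(f)=m((L+V)f)-m(V)m(f). \tag{7}$$
The same identity holds for the $k$-system. It implies the unbiasedness property of [8, Lemma 3.3]:
$$\mathbb E\Big[e^{\int_0^tm_s(V)ds}\,m_t(f)\,\Big|\,\xi_0\Big]=m_0(P^k_tf). \tag{8}$$
By Jensen's inequality and (4), the $k$-system therefore satisfies
$$\mathbb E\int_0^tm_s(V)\,ds\le\lambda_kt+Cd. \tag{9}$$

For $f>0$ put $w_i=f(\xi^i)/(Nm(f))$ and $Q_f=\sum_iw_i^2$. Each transition multiplies $m(f)$ by a factor $1+\varepsilon_f$. We write $\sum_{\rm tr}$ for a sum over transitions, weighted by their rates. By (7),
$$\mathcal L\log m(f)=\frac{m((L+V)f)}{m(f)}-m(V)-\Delta_f,\qquad\Delta_f=\sum\nolimits_{\rm tr}\big[\varepsilon_f-\log(1+\varepsilon_f)\big]. \tag{10}$$

**Lemma 2.1.** *Suppose that $f>0$ is nondecreasing and that $a_d(j)f(j+1)\le Rf(j)$ for $j<d$. Then*
$$\tfrac12(Q_f-1/N)\le\Delta_f\le Cd^3Q_f .$$

*Proof.* As in (3), $\max f\le e^{Cd}\min f$. Thus $1+\varepsilon_f\ge e^{-Cd}$, and so $\varepsilon_f-\log(1+\varepsilon_f)\le Cd\,\varepsilon_f^2$. Upward moves, downward moves and selections contribute at most $(R^2/\kappa)Q_f$, $RQ_f$ and $2RQ_f$ to $\sum_{\rm tr}\varepsilon_f^2$. This proves the upper bound.

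A selection has rate at least $1/N$, and its increment is $\varepsilon_f=w_{i'}-w_i\le1$. Since $\varepsilon-\log(1+\varepsilon)\ge\varepsilon^2/4$ on $(-1,1]$,
$$\Delta_f\ge\frac1{4N}\sum_{i,i'}(w_i-w_{i'})^2=\frac12\Big(Q_f-\frac1N\Big).\qquad\square$$

Apply this to $f(j)=h_k(j\wedge k)$. We have $(L+V)f\ge\lambda_kf$, because $V(j)\ge V(k)\ge\lambda_k$ for $j>k$. Let
$$n_k=\#\{i:\xi^i\ge k\}.$$
Then $Q_f\le\max_iw_i\le1/(n_k\vee1)$. Integrating (10), we obtain for the original system and $s<t$,
$$\mathbb E\int_s^tm_r(V)\,dr\ge\lambda_k(t-s)-Cd-Cd^3\int_s^t\mathbb E\,\frac{1}{n_k(\xi_r)\vee1}\,dr. \tag{11}$$

### 2.2. Domination by the Feynman–Kac flow

The next result removes the exponential weight from (8), for monotone functions, at a subexponential cost.

**Proposition 2.2.** *Start the $k$-system with all particles in $\{0,\dots,l\}$, where $l\le k$. For every $t\le\tau$ and every nondecreasing $f\ge0$,*
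$$\mathbb E\,m_t(f)\le e^{d^{4/5}}\,\Phi^k_t(\delta_l)(f)+e^{-d^2}\|f\|.$$

*Proof.* Put $\Lambda_s=m_s(V)$.

*Step 1: deterministic corridors.* By (7) and (H2), the drift of $\Lambda$ is $m(L_kV)+\mathrm{Var}_m(V)\ge-Cd$. Its martingale part has jumps at most $R/N$, and its predictable variation on $[0,\tau]$ is at most $R^3\tau/N$. By Bernstein's inequality for martingales, this part leaves $[-1,1]$ before time $\tau$ with probability at most
$$2\exp\Big(-\frac{N}{2(R^3\tau+R)}\Big)\le e^{-d^2}.$$

Divide $[0,t]$ into $n=\lceil\tau\sqrt d\,\rceil$ equal intervals. Let $l_0,\dots,l_n$ be the integer parts of $\Lambda$ at the division points. Outside the exceptional event, between the points of index $r$ and $r+1$ we have
$$\Lambda_s^-:=l_r-C\sqrt d\ \le\ \Lambda_s\ \le\ (l_{r+1}+C\sqrt d)\wedge\bar V=:\Lambda^+_s .$$
The differences $l_{r+1}-l_r$ telescope, so $\int_0^t(\Lambda^+_s-\Lambda^-_s)\,ds\le Cd^{3/4}$. The number of possible corridors is at most $(R+1)^{n+1}\le\exp(Cd^{3/4}\log d)$. It therefore suffices to prove that, for each fixed corridor,
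$$\mathbb E\big[m_t(f);\ \Lambda^-\le\Lambda\le\Lambda^+\text{ on }[0,t]\big]\le e^{1+2t+\int_0^t(\Lambda^+-\Lambda^-)}\,\Phi_t^k(\delta_l)(f). \tag{12}$$

*Step 2: a product functional.* The rates at which a particle is copied and replaced are, as functions of its position,
$$\beta=\rho V+(1-\rho)(\bar V-\Lambda),\qquad\delta=\rho\Lambda+(1-\rho)(\bar V-V).$$
Thus $\beta-\delta=V-\Lambda$. Let $\beta^\circ$ and $\delta^\circ$ be the same expressions with $\Lambda^+$ in place of $\Lambda$. Inside the corridor, $0\le\beta^\circ\le\beta$ and $\delta\le\delta^\circ$. Define deterministic functions $u_s$ and $g_s$ by
$$-\partial_su=L_ku+\beta^\circ u(1-u)-(\delta^\circ+1)u,\qquad u_t=1/N,$$
$$-\partial_sg=L_kg+(V-\Lambda^-+1-\beta^\circ u)\,g,\qquad g_t=f .$$
We have $0<u<1$ and $g\ge0$.

The reaction term of the first equation is nondecreasing in the position. In reversed time, the differences $u(j+1)-u(j)$ therefore solve a cooperative linear system with a nonnegative source and zero initial value. Hence each $u_s$ is nondecreasing.

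Let a subscript $i$ denote evaluation at $\xi^i$. Set
$$z=1-u,\quad\phi=g/z,\quad\Pi=\prod_iz_i,\quad S=\sum_i\phi_i,\quad S_i=S-\phi_i,$$
$$G(s,\xi)=\Pi S=\sum_ig_i\prod_{i'\ne i}z_{i'} .$$
The time derivative and the free motions contribute
$$\sum_i\frac1{z_i}\Big[\big((\partial_s+L_k)g\big)_i-S_i\big((\partial_s+L_k)u\big)_i\Big]$$
to $(\partial_s+\mathcal L)G/\Pi$.

When $i$ jumps onto $i'$, the increment of $G$ divided by $\Pi$ is $(z_{i'}/z_i)(S_i+\phi_{i'})-S$. This equals
$$\big[(1-2u_{i'})\phi_{i'}-u_{i'}S_{i'}\big]+\Big[\frac{u_iS_i}{z_i}-\phi_i\Big]+\Big[u_{i'}\phi_i+\frac{u_ig_{i'}}{z_i}-\frac{u_iu_{i'}S_i}{z_i}\Big].$$
The identity also holds for $i=i'$. We sum it against the rates $V^\rho(\xi^i,\xi^{i'})/N$. The first bracket receives the weight $\beta_{i'}$, and the second receives the weight $\delta_i$. In the third we drop the negative term. Since $g\le\phi$ and $N\ge2R$, its total contribution is at most
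$$\frac RN\sum_i\Big[u_i(S_i+\phi_i)+\frac{u_i}{z_i}(S_i+g_i)\Big]\le\sum_i\Big[\frac{u_iS_i}{z_i}+\phi_i\Big].$$
Using the equations for $u$ and $g$, we arrive at
$$\frac{(\partial_s+\mathcal L)G}{\Pi}\le\sum_i\frac{S_i}{z_i}\big[(\beta^\circ-\beta)u(1-u)+(\delta-\delta^\circ)u\big]_i+\sum_i\phi_i\big[\Lambda^--\Lambda+(\beta^\circ-2\beta)u\big]_i .$$
Both brackets are nonpositive inside the corridor. So $G(s,\xi_s)$, stopped on leaving the corridor, is a nonnegative supermartingale.

*Step 3: the end points.* At time $t$,
$$G(t,\xi_t)=Nm_t(f)(1-1/N)^{N-1}\ge Nm_t(f)/e .$$
Put $U=V-\beta^\circ u$. The functions $u$ and $g$ solve linear backward equations with the potentials $U-\Lambda^+-1$ and $U-\Lambda^-+1$. Consequently
$$g_0(j)=Nu_0(j)\,e^{2t+\int_0^t(\Lambda^+-\Lambda^-)}\,\Phi^{k,U}_t(\delta_j)(f).$$
The function $V-U=\beta^\circ u$ is nondecreasing. By Lemma 1.1, the last factor is at most $\Phi^k_t(\delta_l)(f)$ for $j\le l$. Finally,
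$$\sum_iu_i\prod_{i'\ne i}(1-u_{i'})\le1,$$
because the left side is the probability of exactly one success in independent trials. This bounds $G(0,\xi_0)$ and proves (12). □

**Corollary 2.3.** *Suppose that $N\theta_k^+\le e^{-2cd}$. From any initial configuration, the $k$-system occupies site $k$ at some time of $[\tau,T]$ with probability at most $2R(T+1)e^{-cd}$. If all particles start at $0$, the same bound holds for $[0,T]$.*

*Proof.* For $t\ge\tau$, apply Proposition 2.2 on $[t-\tau,t]$ with $f=1_{\{k\}}$. This gives $\mathbb P(n_k(\xi_t)\ge1)\le e^{-cd}$. When the particles start at $0$, the same holds for $t\le\tau$, since $\Phi^k_t(\delta_0)(\{k\})\le\theta_k^+$ by (2).

After a visit, the site is occupied during the next unit of time for a mean duration of at least $1/(2R)$. Compare this with the mean occupation time up to $T+1$. □

### 2.3. Persistence of the front

Fix $k$ such that $N\theta_k^-\ge d^{12}$, and put $K_k=\lfloor N\theta^-_k/3\rfloor$. Let $\mathbb P^M$ be the law of the original system, modified by suppressing all transitions which take $n_k$ from $M$ to $M-1$.

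**Lemma 2.4.** *If $n_k(\xi_0)\ge M\ge d^5$ and $T\ge\tau$, then*
$$\mathbb P^M\big(n_k(\xi_t)<K_k\text{ for some }t\in[\tau,T]\big)\le T\,e^{-M/(2d^3)} .$$

*Proof.* For $t\le\tau$ put
$$f_t(j)=P^k_{\tau-t}(1_{\{k\}}+1/N)(j\wedge k),\qquad g_t(j)=P^k_{\tau-t}1(j\wedge k),\qquad r_t=\frac{m_t(f_t)}{m_t(g_t)} .$$
The functions $f_t$, $g_t$ and $f_t/g_t$ are nondecreasing. Moreover $r_0\ge\theta^-_k$ and $r_\tau=(n_k(\xi_\tau)+1)/N$.

We first show that the first order part of the drift of $\log r_t$ is nonnegative. At a given time and configuration, let
$$F=\frac{f}{m(f)}-\frac g{m(g)}=\frac{g}{m(f)}\Big(\frac fg-r\Big).$$
The second expression shows that $F(k)\ge0$ and that $F(j)\le F(k)$ for all $j$.

Keep the denominators frozen when differentiating in time. Then $(\partial_t+L+V)F$ vanishes on $\{0,\dots,k\}$, and at $j>k$ it equals
$$b_d(k)\,[F(k)-F(k-1)]+[V(j)-V(k)]\,F(k)\ge0 .$$
A suppressed transition moves a particle from $[k,d]$ to some $j<k$. For it, $\varepsilon_f-\varepsilon_g=(F(j)-F(k))/N\le0$. By (7), summing over the allowed transitions only,
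$$\frac{m(\partial_tf)}{m(f)}-\frac{m(\partial_tg)}{m(g)}+\sum\nolimits_{\rm tr}(\varepsilon_f-\varepsilon_g)\ \ge\ m\big((\partial_t+L+V)F\big)\ \ge\ 0. \tag{13}$$

We next bound the noise. Since $n_k\ge M$, every transition satisfies $|\varepsilon_f|,|\varepsilon_g|\le1/M$. Also
$$\sum\nolimits_{\rm tr}|\varepsilon_f|\le3R+\sum_{j<k}a_d(j)\frac{f_t(j+1)}{f_t(j)}\le3R+\sum_{j<k}\big(R-\partial_t\log f_t(j)\big).$$
The right side is deterministic. Its integral over $[0,\tau]$ is at most $Cd^2\tau$, because $1/N\le f_t\le2e^{R\tau}$. The same bound holds for $g$.

Let $\zeta=2M/d^3$, so that $1\le\zeta\le M$. Taylor's formula gives
$$(1+\varepsilon_f)^{-\zeta}(1+\varepsilon_g)^{\zeta}-1\le-\zeta(\varepsilon_f-\varepsilon_g)+\frac{C\zeta^2}M\big(|\varepsilon_f|+|\varepsilon_g|\big).$$
Together with (13) and Gronwall's lemma, this yields $\mathbb E^M r_\tau^{-\zeta}\le r_0^{-\zeta}\exp(C\zeta^2d^2\tau/M)$. Therefore
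$$\mathbb P^M\big(n_k(\xi_\tau)\le K_k\big)\le\mathbb P^M\big(r_\tau\le r_0/e\big)\le\exp\big(-\zeta+C\zeta^2d^2\tau/M\big)\le e^{-M/d^3}.$$

By the Markov property, this bound holds at every time $t\ge\tau$. Transitions of $n_k$ from $K_k$ to $K_k-1$ have rate at most $RK_k$. So the probability in the statement is at most $(1+RK_kT)e^{-M/d^3}$. Since $K_k\le N=e^{O(d)}$, the lemma follows. □

**Proposition 2.5.** *If $N\theta_k^-\ge d^{12}$, then the original system in equilibrium satisfies $\mathbb P(n_k<K_k)\le e^{-d^2}$.*

*Proof.* Put $M_0=d^5$, $M_1=d^{11}$ and $T=1+2\tau$. Note that $M_1<K_k$. For the stationary process, let $\mathcal G_t$ be the event that $n_k\ge M_1$ throughout $[t-\tau,t]$. We compare the probabilities of entering and of leaving this event.

Start from any configuration. With probability at least $e^{-CdM_0}$, the first $M_0$ particles are not replaced during $[0,1]$ and their free motions end in $[k,d]$. The transitions suppressed under $\mathbb P^{M_0}$ have total rate at most $RM_0$. Hence, on the next time interval of length $2\tau$, the law of the process dominates $e^{-2RM_0\tau}\mathbb P^{M_0}$. Lemma 2.4 now gives
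$$\mathbb P(\mathcal G_T\mid\xi_s,\ s\le0)\ge\tfrac12e^{-CdM_0\tau}\ge e^{-d^7}.$$

Next, from time $-\tau$, couple the process with one of law $\mathbb P^{M_1}$, so that they agree until $n_k$ falls below $M_1$. On $\mathcal G_0\cap\mathcal G_T^c$, the modified process has $n_k=M_1<K_k$ at some time of $[0,T]$. By Lemma 2.4,
$$\mathbb P(\mathcal G_0\cap\mathcal G_T^c)\le4\tau e^{-d^8/2}.$$

Stationarity gives $\mathbb P(\mathcal G_0^c\cap\mathcal G_T)=\mathbb P(\mathcal G_0\cap\mathcal G^c_T)$. Hence $\mathbb P(\mathcal G_0^c)\le4\tau e^{d^7-d^8/2}$. The same coupling bounds $\mathbb P(\mathcal G_0,\ n_k(\xi_0)<K_k)$ by $\tau e^{-d^8/2}$. Adding the two bounds completes the proof. □

## 3. Particle Lyapunov exponents

We now prove the three theorems, and then work out the examples.

### 3.1. Equilibrium exponents

*Proof of Theorem 0.1.* The statements on $\lambda$ and on the entropy are Propositions 1.3 and 1.4.

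For any $x$, the smallest point $x'$ with $W(x')=\overline W(x)$ is a record, and $A(x')\le A(x)$. It follows that
$$\ell(\alpha-)=\sup\{W(x):x\text{ is a record and }A(x)<\alpha\},$$
and that $\ell(\alpha)=\overline W(x_\alpha)$, where $x_\alpha=\max\{x:A(x)\le\alpha\}$. It also follows that $\ell(\alpha)=\max W$ if and only if $\alpha\ge\alpha_c$. So only the two bounds on $\lambda^N$ remain to be proved.

*Lower bound.* Let $x$ be a record with $A(x)<\alpha$, and let $k=\lfloor xd\rfloor$. By Proposition 1.3, $N\theta_k^-\ge e^{cd}$. Apply (11) in equilibrium, let $t\to\infty$, and use Proposition 2.5. We obtain
$$\lambda^N\ge\lambda_k-Cd^3\big(K_k^{-1}+e^{-d^2}\big)=dW(x)+o(d).$$

*Upper bound.* If $x_\alpha=1$, use (9) with $k=d$. Otherwise fix $x\in(x_\alpha,1)$ and put $l=\lceil xd\rceil$. The minimum of $A$ on $[x,1]$ exceeds $\alpha$. Applying Proposition 1.3 along subsequences, we find $c>0$ such that $N\theta_k^+\le e^{-2cd}$ for all $k\in[l,d]$.

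Let $T=d^2$. Let $\mathcal B_k$ be the event that all particles stay in $\{0,\dots,k\}$ during $[(d-k)\tau,T]$. The event $\mathcal B_d$ is sure. Under the natural coupling, on $\mathcal B_k$ the process agrees with a $k$-system started at time $(d-k)\tau$. Corollary 2.3 therefore gives
$$\mathbb P(\mathcal B_k\setminus\mathcal B_{k-1})\le2R(T+1)e^{-cd},\qquad l<k\le d .$$
So $\mathbb P(\mathcal B_l^c)$ is exponentially small. We apply (9) to the $l$-system and use $0\le V\le R$. In equilibrium this gives
$$T\lambda^N\le Rd\tau+\lambda_lT+Cd+RT\,\mathbb P(\mathcal B_l^c).$$
Hence $\limsup\lambda^N/d\le\overline W(x)$. Let $x\downarrow x_\alpha$. □

### 3.2. Finite time horizons

*Proof of Theorem 0.2.* Write $T=t_d$. By (8), (4) and Markov's inequality, a $k$-system satisfies $\lambda_T^N\le\lambda_k+Cd/T$ with probability at least $1-e^{-d}$.

If $W(x)=\max W$, we use this with $k=d$. Otherwise we take $k=\lfloor yd\rfloor$, where $y>x$ is close to $x$ and $A(y)>\alpha$. By Corollary 2.3, the original system then agrees with the $k$-system up to time $T$, with probability tending to one. In both cases,
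$$\mathbb P\big(\lambda^N_T/d>W(x)+\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.$$
Since $\lambda^N_T/d$ is bounded, it remains to prove that $\liminf\mathbb E\lambda_T^N/d\ge W(x)$.

Fix $y<x$ and put $k=\lfloor yd\rfloor$. Every point of $[0,y]$ is a record, and $A<\alpha$ there. By Proposition 1.3 along subsequences, $K:=\min_{j\le k}K_j\ge e^{cd}$. Put $s_j=j(\tau+1)$, and let $\mathcal A_j$ be the event that $n_j\ge K$ throughout $[s_j,T]$. The event $\mathcal A_0$ is sure. We show that $\mathcal A_j\setminus\mathcal A_{j+1}$ is very unlikely.

Let $M=d^5$ and $\psi=2^{-n_{j+1}}$. As long as $n_j\ge K$, the count $n_{j+1}$ increases at rate at least $\kappa(K-n_{j+1})$ and decreases at rate at most $Rn_{j+1}$. Considering the cases $n_{j+1}\le2M$ and $n_{j+1}>2M$ separately, we get
$$\mathcal L\psi\le-2M\psi+4MR\,2^{-2M}.$$
For $t\ge s_j+1$ it follows that
$$\mathbb P\big(n_{j+1}(\xi_t)\le M,\ \ n_j\ge K\text{ on }[s_j,t]\big)\le3R\,2^{-M}.$$
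Count the transitions of $n_{j+1}$ from $M$ to $M-1$. On $\mathcal A_j$, outside an event of probability at most $3R(1+RMT)2^{-M}$, we get $n_{j+1}\ge M$ throughout $[s_j+1,T]$. The process then agrees on this interval with the modified process of Lemma 2.4 at level $j+1$. Thus
$$\mathbb P(\mathcal A_j\setminus\mathcal A_{j+1})\le2Te^{-d^2/2}.$$

Summing over $j<k$ and applying (11) on $[s_k,T]$, we obtain
$$\mathbb E\lambda^N_T\ge\lambda_k(1-s_k/T)-o(1)=dW(y)+o(d).$$
Let $y\uparrow x$. □

### 3.3. The bias above the threshold

*Proof of Theorem 0.3.* We work in equilibrium. Put $f=h\,(1\wedge h/N)$ and $B=\eta(f)=\pi(1\wedge h/N)$. Note that $B\ge e^{-Cd}$.

By (10), $\lambda-\lambda^N=\mathbb E\Delta_h$. Since $Q_h\ge1/N$, Lemma 2.1 shows that $\lambda-\lambda^N+1/N$ and $\mathbb EQ_h$ agree up to polynomial factors. We must therefore prove that $\mathbb EQ_h=e^{o(d)}B$.

*Upper bound.* If $\alpha\le\alpha_c$, Proposition 1.4 gives $B=e^{o(d)}$, and $Q_h\le1$ suffices.

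Let $\alpha>\alpha_c$ and $k=\lfloor x_*d\rfloor$. By Propositions 1.3, 1.4 and 2.5, with probability at least $1-e^{-d^2}$,
$$m(h)\ge h(k)K_k/N\ge e^{-o(d)}.$$
On this event, $w_i\le e^{o(d)}(1\wedge h(\xi^i)/N)$ for all $i$. Apply Proposition 2.2 to the original system and to the function $(1\wedge h/N)^2$. With (M), this gives
$$\mathbb EQ_h\le e^{o(d)}N\,\eta\big((1\wedge h/N)^2\big)+e^{-d^2/2}\le e^{o(d)}B .$$

*Lower bound.* Put $g_s=e^{-\lambda s}P_s^d1$. Both $g_s$ and the function $h/g_s:j\mapsto\Phi_s(\delta_j)(h)$ are nondecreasing. In particular, $g_s$ satisfies the assumptions of Lemma 2.1.

Let $w'_i$ and $w_i$ be the weights of $g_s$ and of $h$. Chebyshev's association inequality and the Cauchy–Schwarz inequality give
$$Q_{g_s}\le\sum_iw_i'w_i\le\sqrt{Q_{g_s}Q_h}.$$
Hence $Q_{g_s}\le Q_h$.

Define
$$Z=e^{\int_0^\tau m_s(V)ds-\lambda\tau},\qquad X=\frac Z{m_0(g_\tau)},\qquad Y=\frac{Z\,m_\tau(h)}{m_0(h)} .$$
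By (8), $X$ and $Y$ have mean one. Put $\chi(u)=u-1-\log u$. Apply (10) to $g_{\tau-t}$, including the time derivative, and to $h$. We obtain
$$\mathbb E\chi(X)+\mathbb E\chi(Y)=\int_0^\tau\mathbb E(\Delta_{g_s}+\Delta_h)\,ds\le Cd^3\tau\,\mathbb EQ_h .$$
Let $\mathcal G=\{X\ge1/2,\ Y\le2\}$. Then
$$\mathbb E[Y;\mathcal G^c]\le\mathbb E[Y;Y>2]+2\,\mathbb P(X<1/2)\le Cd^3\tau\,\mathbb EQ_h .$$

Condition (M) gives $1/2\le h/g_\tau\le2$. Therefore $m_\tau(h)\le2Y/X\le8$ on $\mathcal G$, and $e^{-\lambda\tau}P^d_\tau f\ge Bh/4$. Moreover, $m(f)/m(h)$ is bounded both by $1$ and by $Q_h\,m(h)$. Using (8) once more,
$$\frac B4\le\mathbb E\Big[Y\,\frac{m_\tau(f)}{m_\tau(h)}\Big]\le\mathbb E[Y;\mathcal G^c]+16\,\mathbb EQ_h\le Cd^3\tau\,\mathbb EQ_h .\qquad\square$$

### 3.4. Explicit models

In the formulas below we subtract the constant which was added to make $V\ge1$. This constant does not affect $A$.

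**Free spins in a field.** Let $d$ spins flip at rate one, and let $V(j)=\sigma(2j-d)$, where $\sigma=\sinh r>0$. In the variable $u=2y-1$,
$$H=\sigma u+\cosh p-1-u\sinh p .$$
Thus $W=\sigma u$ for $u\le0$, and $W=\sigma u-1+\sqrt{1-u^2}$ for $u\ge0$. This function increases strictly up to its unique maximizer $u=\tanh r$.

Consider a front at $u=\tanh q$, with $0\le q\le r$. The equation $H=E$ is linear in $u$, so we can compute $A$ by integrating with respect to $p$. We obtain the curve $\ell$ in parametric form:
$$\alpha=\int_0^q\frac{\cosh(q-p)-1}{2\cosh q\,(\sigma-\sinh p)}\,dp,\qquad \ell(\alpha)=\sigma\tanh q-1+\frac1{\cosh q}. \tag{14}$$
The integral is strictly increasing in $q$. Hence $\ell$ is continuous, and Theorems 0.1 and 0.2 give the same limit for every $\alpha>0$. The threshold is
$$\alpha_c=\frac r2\tanh r-\log\frac{\cosh r}{\cosh(r/2)} .$$
As $\alpha\to0$, (14) gives $q\sim(12\sigma\alpha)^{1/3}$, in agreement with the prediction of [9].

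Here the Feynman–Kac flow is a product of two-state flows, each of which converges exponentially fast. So (M) holds. The one-spin laws are $\eta_{\rm s}(\pm)\propto e^{\pm r/2}$ and $\pi_{\rm s}(\pm)\propto e^{\pm r}$. Put $h_{\rm s}=\pi_{\rm s}/\eta_{\rm s}$. Cramér's theorem and Theorem 0.3 give
$$\lambda-\lambda^N=e^{-dI(\alpha)+o(d)},\qquad I(\alpha)=\max_{0\le\gamma\le1}\big[\gamma\alpha-\log\pi_{\rm s}(h_{\rm s}^\gamma)\big].$$
The term $1/N$ is negligible here, because $I(\alpha)<\alpha$.

Let $\alpha_2=\pi_{\rm s}(h_{\rm s}\log h_{\rm s})/\pi_{\rm s}(h_{\rm s})$. The local exponent $I'(\alpha)$ of the decay in $N$ is $0$ below $\alpha_c$. It increases continuously from $0$ to $1$ on $[\alpha_c,\alpha_2]$, and takes the classical value $1$ from $\alpha_2$ on. A crossover of this kind was observed numerically for another model in [4].

**The quantum Curie–Weiss model.** Let $n=2d+1$ spins flip at rate one. Let $V=JS^2/(2n)$, where $S$ is their sum and $J>0$. The variable $j=(|S|-1)/2$ has rates $a_d(j)=d-j$, and $b_d(j)=d+1+j$ for $j\ge1$. Our assumptions hold, with
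$$W(y)=Jy^2-2+2\sqrt{1-y^2}.$$

If $J\le1$, then $x_*=0$ and $\alpha_c=0$. If $J=\cosh r>1$, then $x_*=\tanh r$ and $\max W=(J-1)^2/J$. The equation $H=\max W$ becomes
$$(Jy-\sinh p)^2=(J-\cosh p)^2 .$$
Hence $p(y,\max W)=\big(-\log(J(1-y))\big)_+$ on $[0,x_*]$, and
$$\alpha_c=\frac{1-(1+r)e^{-r}}{J}.$$
So the threshold is positive exactly in the ferromagnetic phase, where the critical number of particles is $\exp(\alpha_cn/2+o(n))$.

**A discontinuous transition.** Return to the free spins. Fix $y_1\in\big((1+\tanh r)/2,\,1\big)$, and add $D\,(y-y_1)_+$ to $v$. The functions $W$ and $A$ are unchanged on $[0,y_1]$.

We have $\max W\ge v(1)-1$. For large $D$, the function $p(\cdot,\max W)$ therefore vanishes outside $[1-1/D,1]$. It follows that the new threshold tends to $0$ as $D\to\infty$.

Take $D$ large, and take $\alpha$ strictly between the new threshold and that of the free spins. By Theorem 0.1, the equilibrium estimate is exact to leading order. By Theorem 0.2, the system started at $0$ returns the strictly smaller value (14) on every horizon $d^2\le t_d\le e^{o(d)}$. The function $\ell$ passes from $\ell(0+)=0$ to $\max W$ without taking the value $\cosh r-1$, so it has a jump.

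**Remark 3.1.** At a jump of $\ell$, Theorem 0.1 only gives bounds. The monotonicity of $V$ and the total order of the state space are used in an essential way, in particular in (13). The case of non-monotone potentials and that of short-range lattice models are not covered by these arguments.
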